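\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Strong convergence and divergence of modified inertial Mann algorithms in uniformly smooth Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which control sequences make the modified inertial Mann Halpern algorithm converge strongly for every nonexpansive mapping. In $L^p$ with $1<p<\infty$ and $p\ne4,6,8,\dots$, they are exactly the sequences that work for the rotations of the plane. Our main result is that this criterion fails in uniformly smooth spaces. For every $\alpha\in(0,1)$ there are anchoring parameters $1/(3n)\le\nu_n\le n^{\alpha-1}$ that work in Hilbert spaces and in these $L^p$ spaces, but for which the algorithm diverges on a linear isometry of a uniformly convex and uniformly smooth space. This space is a twisted sum of $\ell_q$ and $\ell_2$. It is not uniformly curved, which gives a negative answer to Pisier's question whether every uniformly convex space is isomorphic to a subspace of a quotient of a $\theta$-Hilbertian space.
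\end{abstract}

\begin{keyword}
Halpern algorithm \sep Inertial algorithm \sep Nonexpansive mapping \sep Strong convergence \sep Twisted sum
\MSC[2020] 47H09 \sep 47J26 \sep 46B20 \sep 47A35
\end{keyword}
\end{frontmatter}

\section{Introduction-Preliminaries}
Throughout, $X$ is a real Banach space with closed unit ball $B_X$, and $C\subset X$ is nonempty, closed and convex. The mapping $T:C\to C$ is nonexpansive, that is, $1$-Lipschitz, and its fixed point set $\Fix(T)$ is nonempty. The problem is to approximate a fixed point in norm. For this purpose Halpern \cite{halpern} chose an anchor $u\in C$ and considered
\begin{equation}\label{H}
x_{n+1}=\nu_nu+(1-\nu_n)Tx_n,\quad n\ge0.
\end{equation}
He noticed that convergence for all $T$ forces
\begin{equation}\label{nec}
\nu_n\to0\quad\text{and}\quad\sum_{n}\nu_n=\infty.
\end{equation}
Wittmann \cite{wittmann} proved convergence in Hilbert spaces if moreover $\sum_n|\nu_{n+1}-\nu_n|<\infty$. Shioji and Takahashi \cite{st} carried this over to uniformly smooth spaces, and Xu \cite{xu} treated the condition $\nu_{n+1}/\nu_n\to1$ in the same setting. Suzuki \cite{suzuki09} strengthened the necessary condition \eqref{nec}. In 2005, Kim and Xu \cite{kimxu} inserted a Mann step:
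\begin{equation}\label{KX}
\left\{\begin{array}{l}y_n=\psi_nx_n+(1-\psi_n)Tx_n,\\ x_{n+1}=\nu_nu+(1-\nu_n)y_n,\quad n\ge0.\end{array}\right.
\end{equation}
\begin{theorem}[\cite{kimxu}]
Suppose that $X$ is uniformly smooth and that each of $\{\nu_n\},\{\psi_n\}\subset(0,1)$ tends to zero, has a divergent sum and has bounded variation. Then \eqref{KX} converges strongly to a fixed point of $T$.
\end{theorem}
For constant $\psi_n\in(0,1)$, condition \eqref{nec} alone is enough \cite{suzuki07}. Recent quantitative results can be found in \cite{ckl,dl}. Tan, Zhou and Li \cite{tzl} added an inertial step:
\begin{equation}\label{TZL}
\left\{\begin{array}{l}w_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=\psi_nw_n+(1-\psi_n)Tw_n,\\ x_{n+1}=\nu_nu+(1-\nu_n)y_n,\quad n\ge0,\end{array}\right.
\qquad\text{with }\ \|w_n-x_n\|=o(\nu_n).
\end{equation}
Here $w_n\in C$ is understood. They state strong convergence in Hilbert spaces under \eqref{nec}. Their argument uses $\liminf\psi_n(1-\psi_n)>0$, whereas their experiments have $\sum_n\psi_n<\infty$. In that regime an extra hypothesis is needed (Example 3.1), and one would like to know the right one.

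Let $\nu_n\in[0,1)$ and $\psi_n\in[0,1]$. We call $(\nu_n,\psi_n)$ \emph{admissible} in a uniformly smooth space $X$ if, for all $C,T,u,x_0$, the sequence \eqref{KX} converges strongly to the point $Qu$ of Lemma \ref{reich} below. The sufficient conditions listed above hold in all uniformly smooth spaces alike. This suggests that admissibility might not depend on the space.

We show that it does depend on the space. Theorem \ref{Lp} determines the admissible pairs in $L^p$, $p\ne4,6,\dots$, and they are those of the Euclidean plane. Theorem \ref{main}, our main result, exhibits such a pair that is not admissible in a uniformly convex and uniformly smooth space. The space, built in Theorem \ref{space}, also settles a problem of Pisier \cite{pisier79,pisier10} of which we know no earlier solution (Theorem \ref{curved}).

We write $\N=\{0,1,\dots\}$ and $\T=\{z\in\mathbb C:|z|=1\}$, and put $\omega_{n,k}=\nu_k\prod_{k<i<n}(1-\nu_i)$ for $k<n$. Under \eqref{nec} we have the following standard facts.
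\begin{enumerate}[(1)]
\item If $s_n\ge0$, $\kappa>0$ and $s_{n+1}\le(1-\kappa\nu_n)s_n+o(\nu_n)$, then $s_n\to0$. So a change of $x_0$, or errors of size $o(\nu_n)$, alter the bounded sequence \eqref{KX} by $o(1)$. In particular, \eqref{TZL} and \eqref{KX} differ by $o(1)$, and so do \eqref{KX} and \eqref{H} when $\psi_n=o(\nu_n)$.
\item If $T$ is linear and $x_0=0$, then \eqref{H} gives $x_n=\sum_{k<n}\omega_{n,k}T^{n-1-k}u$. Moreover, $\sum_{k<n}\omega_{n,k}\to1$ and $\max_{k<n}\omega_{n,k}\to0$.
\item If $\sum_k\nu_k(\beta_k-\beta)$ converges, then $\sum_{k<n}\omega_{n,k}\beta_k\to\beta$. This is Kronecker's lemma.
\end{enumerate}

\begin{lemma}[\cite{reich}]\label{reich}
Let $X$ be uniformly smooth and let $u_t\in C$ solve $u_t=tu+(1-t)Tu_t$. As $t\downarrow0$, $u_t$ converges strongly to a point $Qu$, and $Q$ is a nonexpansive retraction of $C$ onto $\Fix(T)$. In a Hilbert space $Q$ is the metric projection.
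\end{lemma}

\begin{lemma}[\cite{bruck}]\label{bruck}
Let $X$ be uniformly convex. For each $\eps>0$ there is $\eta>0$ with the following property. If $C\subset B_X$, $S:C\to X$ is nonexpansive and $\|v-v'\|-\|Sv-Sv'\|\le\eta$, then $\|S(\lambda v+(1-\lambda)v')-\lambda Sv-(1-\lambda)Sv'\|\le\eps$ for all $\lambda\in[0,1]$.
\end{lemma}

\begin{lemma}\label{three}
Let $Z$ be a quasi-Banach space with a closed subspace $Y$ such that $Y$ and $Z/Y$ are isomorphic to uniformly convex Banach spaces. Then:
\begin{enumerate}[(i)]
\item $Z$ is isomorphic to a Banach space (Kalton \cite{kalton}, where B-convexity of $Y$ and $Z/Y$ suffices);
\item $Z$ is superreflexive (Enflo, Lindenstrauss and Pisier \cite{elp});
\item every uniformly bounded group of linear operators on $Z$ preserves some equivalent norm that is both uniformly convex and uniformly smooth (\cite[Proposition 2.3]{bfgm}, valid in all superreflexive spaces).
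\end{enumerate}
\end{lemma}

\section{Modified inertial Mann Halpern algorithms in Banach spaces}
In this section we construct the space, prove the criterion in $L^p$, and combine the two results.

Let $m\ge2$. We call an infinite set $K\subset\N$ \emph{$m$-thin} if it contains no sumset $A+B$ with $A,B\subset\Z$ and $|A|=|B|=m$. Let $c_{00}$ be the space of finitely supported real sequences on $\Z$.

\begin{theorem}\label{space}
Let $K$ be $m$-thin. There are a separable, uniformly convex and uniformly smooth Banach space $X_K$, a surjective linear isometry $U$ of $X_K$ with $\Fix(U)=\{0\}$, and $u\in X_K$, such that
\begin{equation}\label{lower}
\Big\|\sum_{i\in\Z}a_iU^iu\Big\|\ge\Big|\sum_{k\in K}a_{j-k}\Big|-(m-1)\|a\|_\infty,\qquad a\in c_{00},\ j\in\Z.
\end{equation}
\end{theorem}

\begin{proof}
For $a\in c_{00}$ and $j\in\Z$, order the elements $k\in K$ by decreasing $|a_{j-k}|$, breaking ties by increasing $k$. Let $I_j(a)$ consist of the first $m-1$ of them, and define
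\[
\Omega(a)_j=\sum_{k\in K\setminus I_j(a)}a_{j-k}.
\]
Thus $\Omega$ is convolution with the indicator of $K$, with the $m-1$ largest terms of each sum deleted. It is homogeneous and commutes with the shift. Thinness of $K$ means that
\begin{equation}\label{thin}
\text{for each $A\subset\Z$ with $|A|=m$, at most $m-1$ integers $j$ satisfy $j-A\subset K$.}
\end{equation}
If $\Omega(a)_j\ne0$, then $j-A\subset K$ for some $m$-element subset $A$ of the support of $a$. Hence $\Omega(a)\in c_{00}$. We claim that
\begin{equation}\label{ql}
\|\Omega(a+a')-\Omega(a)-\Omega(a')\|_{2m}\le6m\,(\|a\|_2+\|a'\|_2).
\end{equation}

Put $c=|a|+|a'|$, and let $s_j$ be the $m$-th largest of the numbers $c_{j-k}$, $k\in K$. Let $v\in\{a,a',a+a'\}$. If $k\in I_j(v)\setminus I_j(c)$, then $|v_{j-k}|\le c_{j-k}\le s_j$. If $k\in I_j(c)\setminus I_j(v)$, then there is $k'\in I_j(v)\setminus I_j(c)$, and $|v_{j-k}|\le|v_{j-k'}|\le s_j$. Therefore
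\[
\Big|\Omega(v)_j-\sum_{k\in K\setminus I_j(c)}v_{j-k}\Big|\le2ms_j.
\]
The subtracted sum is linear in $v$. So the $j$-th coordinate of the vector on the left of \eqref{ql} has modulus at most $6ms_j$. Next, $s_j^{2m}\le\prod_{i\in A_j}c_i^2$ for some $m$-element set $A_j$ with $j-A_j\subset K$. By \eqref{thin},
\[
\sum_js_j^{2m}\le(m-1)\sum_{|A|=m}\ \prod_{i\in A}c_i^2\le\frac{m-1}{m!}\|c\|_2^{2m}.
\]
This proves \eqref{ql}.

We now form the twisted sum of Kalton and Peck \cite{kp}. By \eqref{ql},
\[
\|(y,a)\|_\Omega=\|y-\Omega(a)\|_{2m}+\|a\|_2
\]
is a quasi-norm on $c_{00}\times c_{00}$. Let $Z$ be the completion, and let $Y\cong\ell_{2m}(\Z)$ be the closure of $c_{00}\times\{0\}$. Since $\inf_y\|(y,a)\|_\Omega=\|a\|_2$, the map $(y,a)\mapsto a$ identifies $Z/Y$ with $\ell_2(\Z)$. The simultaneous right shift $U$ of $y$ and $a$ preserves $\|\cdot\|_\Omega$, so it generates a uniformly bounded group on $Z$. By Lemma \ref{three}, $Z$ has an equivalent, uniformly convex and uniformly smooth norm for which $U$ is an isometry. Scale it so that it dominates $\|\cdot\|_\Omega$ on $c_{00}\times c_{00}$, and call the resulting space $X_K$.

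The operator $U$ induces the shift on $Z/Y$ and on $Y$. Neither shift has a nonzero fixed vector, so $\Fix(U)=\{0\}$. Finally, let $u=(0,e_0)$, where $e_0$ is the unit vector at $0$. Then $\sum_ia_iU^iu=(0,a)$, whose norm is at least $\|\Omega(a)\|_{2m}\ge|\Omega(a)_j|$. This gives \eqref{lower}.
\end{proof}

\begin{remark}
The use of sparse sets to produce weakly almost periodic sequences with no Hilbert space origin goes back to Rudin \cite{rudin59}. Weak almost periodicity corresponds to isometries of reflexive spaces. The map $\Omega$ is what supplies uniform convexity and uniform smoothness.
\end{remark}

In the next three lemmas, $X$ is an $L^p$ space over any measure space, $1<p<\infty$, and $p$ is not an even integer. The duality map $Jx=|x|^{p-2}x$ is uniformly continuous on bounded sets. Let $\mathcal P$ be the space of continuous $h:\R^2\to\R$ with $h(\lambda s,\lambda t)=|\lambda|^ph(s,t)$ for all real $\lambda$, normed by the supremum on the unit circle. For $x,y\in B_X$ put $h[x,y]=\int h(x,y)$, so that $|h[x,y]|\le2^p\|h\|$.

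The functions $|as+bt|^p$ span a dense subspace of $\mathcal P$. Indeed, on the circle they are multiples of the translates of $|\cos\theta|^p$, and for every integer $k$,
\[
\int_{-\pi/2}^{\pi/2}\cos^p\theta\,\cos(2k\theta)\,d\theta=\frac{\pi\,\Gamma(p+1)}{2^p\,\Gamma(1+p/2+k)\,\Gamma(1+p/2-k)}\ne0.
\]
This is the phenomenon behind the equimeasurability theorem of Plotkin \cite{plotkin} and Rudin \cite{rudin76}. It shows in particular that each $h[\cdot,\cdot]$ is uniformly continuous on $B_X\times B_X$.

\begin{lemma}\label{rigid}
For $h\in\mathcal P$ and $\eps>0$ there is $F\in\mathcal P$ such that
\[
|h[x,y]-h[Sx,Sy]|\le\eps+F[x,y]-F[Sx,Sy]
\]
whenever $0,x,y\in C\subset B_X$ and $S:C\to C$ is nonexpansive with $S0=0$.
\end{lemma}

\begin{proof}
Write $\Delta h=h[x,y]-h[Sx,Sy]$. The functions $h$ for which the assertion holds for all $\eps$ form a closed subspace of $\mathcal P$. So we may take $h=|as+bt|^p$ with $a\ge0$ and $a+|b|=1$. Let $D=|s|^p+|t|^p+|s-t|^p$, so that $\Delta D\ge0$. If $\Delta D$ is small, then Lemma \ref{bruck} makes $S$ nearly affine on each side of the triangle $0,x,y$. Hence $\|aSx+bSy\|$ is close to $\|S(ax+by)\|$ if $b\ge0$, and to $\|S(ax)-S(|b|y)\|$ if $b<0$. Both numbers are at most $\|ax+by\|$. As $\Delta h$ is bounded, there is $L$, independent of $C,S,x,y$, with $\Delta h\ge-\eps/2-L\Delta D$. Then $|\Delta h|\le\eps+\Delta h+2L\Delta D$, and we take $F=h+2LD$.
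\end{proof}

\begin{lemma}\label{feature}
There are a Hilbert space $\mathcal H$, a map $\Phi:B_X\to B_{\mathcal H}$ and $h_0\in\mathcal P$ with $\langle\Phi x,\Phi y\rangle=h_0[x,y]$ and $h_0[x,x]=\|x\|^p$, which have the following property. For $h\in\mathcal P$ and $\eps>0$ there is a bounded map $\Psi:B_X\to\mathcal H$ such that
\[
\big|h[x,y]-h(1,0)\|x\|^p-h(0,1)\|y\|^p-\langle\Psi x,\Phi y\rangle\big|\le\eps,\qquad x,y\in B_X.
\]
\end{lemma}

\begin{proof}
Let $G=L^2(\R,p|s|^{p-1}ds)$, and let $\mathcal H$ be the $G$-valued $L^2$ space over the underlying measure space. At a point where $y$ has the value $b$, let $\Phi y$ be the indicator of the interval between $0$ and $b$. This gives $h_0(s,t)=\min(|s|,|t|)^p$ if $st>0$, and $h_0(s,t)=0$ otherwise.

The function $h-h(1,0)|s|^p-h(0,1)|t|^p$ vanishes on the axes. It therefore lies within $2^{-p}\eps$ of some $\tilde h\in\mathcal P$ whose restriction to the circle is smooth and vanishes near the axes. At a point where $x$ has the value $a$, let $\Psi x$ be the function $s\mapsto\operatorname{sgn}(s)\,\partial_2\tilde h(a,s)/(p|s|^{p-1})$. By homogeneity it is bounded by a constant $L$ and supported in $|s|\le L|a|$. Hence $\Psi$ is bounded, and $\langle\Psi x,\Phi y\rangle=\tilde h[x,y]$.
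\end{proof}

A \emph{segment} is a triple $(x,N,\mu)$, where $x\in C$, $N\in\N$ and $\mu$ is a probability on $\{0,\dots,N\}$. We put $\hat\mu(z)=\sum_k\mu(k)z^k$. A \emph{mean} is a positive linear functional $\E$ on the bounded functions of segments with $\E1=1$.

\begin{lemma}\label{ergodic}
Let $0\in C\subset B_X$ and $T0=0$. Suppose that a mean $\E$ satisfies:
\begin{enumerate}[(M1)]
\item $\E\,[V(x)-V(T^Nx)]=0$ for every bounded uniformly continuous $V:C\to\R$;
\item $\E\int_{\T\setminus\{1\}}|\hat\mu|^2d\sigma=0$ for every finite positive Borel measure $\sigma$ on $\T$.
\end{enumerate}
Then, for each $u\in B_X$, the number $\E\sum_k\mu(k)\langle u,JT^{k+j}x\rangle$ does not depend on $j\in\N$.
\end{lemma}

\begin{proof}
Define $v_j\in\mathcal H$ by $\langle v_j,w\rangle=\E\sum_k\mu(k)\langle\Phi T^{k+j}x,w\rangle$ for $w\in\mathcal H$. By Lemma \ref{feature} with $h(s,t)=s|t|^{p-2}t$, it is enough to show $v_j=v_0$. Suppose that $w=v_j-v_0\ne0$. Taking Lebesgue measure in (M2) gives $\E\max_k\mu(k)=0$. Hence, under $\E$, a uniformly bounded number of indices $k$ can be ignored.

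\emph{Step 1: a stationary limit orbit.} Call $k$ \emph{$n$-good} for $x$ if $k\ge n$ and
\[
\big|h_0[T^{k+i}x,T^{k+i'}x]-h_0[T^{k+i+1}x,T^{k+i'+1}x]\big|\le1/n\qquad(|i|,|i'|\le n).
\]
The number of other indices is bounded independently of $x$. To see this, fix $i,i'$, take $F$ from Lemma \ref{rigid} for $h_0$ and $\eps=1/(3n)$, and put $F_k=F[T^{k+i}x,T^{k+i'}x]$. Applying that lemma to powers of $T$, we get $F_{k'}\le F_k+\eps$ for $k'\ge k\ge n$, while $F_{k+1}<F_k-2\eps$ at each violation. So the bounded sequence $F_k$ drops by at least $\eps$ from one violation to the next.

Now $\E\sum_k\mu(k)\langle\Phi T^{k+j}x-\Phi T^kx,w\rangle=\|w\|^2$. Thus for each $n$ there are $x$ and an $n$-good $k$ such that the points $\xi_i^n=T^{k+i}x$, $i\ge-n$, satisfy $\langle\Phi\xi_j^n-\Phi\xi_0^n,w\rangle\ge\|w\|^2/2$. Take limits in $n$ along a free ultrafilter. For $i\in\Z$, let $\phi_i$ be the weak limit of $\Phi\xi_i^n$, and write $h[y,\xi_i]=\lim_nh[y,\xi_i^n]$. Then
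\begin{equation}\label{detect}
h_0[y,\xi_i]=\langle\Phi y,\phi_i\rangle\quad\text{and}\quad\langle\phi_j-\phi_0,w\rangle>0.
\end{equation}
By goodness, $\lim_n\langle\Phi\xi_i^n,\Phi\xi_{i'}^n\rangle$ depends only on $i-i'$. By Herglotz's theorem it equals $\int z^{i-i'}d\sigma$ for a finite positive measure $\sigma$. In particular, $\lim_n\|\xi_i^n\|$ does not depend on $i$.

\emph{Step 2: averages along this orbit.} Let $h\in\mathcal P$ and $\eps>0$. Lemma \ref{feature} gives $L$ such that, for all $y\in C$ and all finitely supported probabilities $\lambda,\lambda'$ on $\Z$,
\[
\Big|\sum_i(\lambda(i)-\lambda'(i))\,h[y,\xi_i]\Big|\le2\eps+L\|\hat\lambda-\hat\lambda'\|_{L^2(\sigma)}.
\]
The transforms of the uniform probabilities on $\{0,\dots,M-1\}$ tend in $L^2(\sigma)$ to the indicator of $\{1\}$. Hence $M^{-1}\sum_{0\le i<M}h[y,\xi_i]$ converges, uniformly in $y\in C$, to a bounded uniformly continuous function $\bar h(y)$. The same inequality and (M2) give
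\begin{equation}\label{avg}
\E\sup_{y\in C,\ i\in\Z}\Big|\sum_k\mu(k)\,h[y,\xi_{i-k}]-\bar h(y)\Big|=0.
\end{equation}

\emph{Step 3: comparison.} Fix $i\in\Z$, $l\in\{0,j\}$ and $\eps>0$, and take $F$ from Lemma \ref{rigid} for $h_0$. Let $(x,N,\mu)$ be a segment and let $0\le k\le N-l$. Apply Lemma \ref{rigid} to $T^{k+l}$ at the pair $(x,\xi^n_{i-l-k})$, and to $T^{N-k-l}$ at the pair $(T^{k+l}x,\xi_i^n)$. Adding the two inequalities and passing to the limit, we obtain
\[
\big|h_0[T^{k+l}x,\xi_i]-h_0[x,\xi_{i-l-k}]\big|\le2\eps+F[x,\xi_{i-l-k}]-F[T^Nx,\xi_{N+i-l-k}].
\]
Average with respect to $\mu$ and apply $\E$, ignoring the at most $l$ indices $k>N-l$. By \eqref{detect}, \eqref{avg} and (M1),
\[
|\langle v_l,\phi_i\rangle-\E\bar h_0(x)|\le2\eps+\E\,[\bar F(x)-\bar F(T^Nx)]=2\eps.
\]
Since $\eps$ is arbitrary, $\langle w,\phi_i\rangle=0$ for all $i$. This contradicts \eqref{detect}.
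\end{proof}

\begin{theorem}\label{Lp}
Let $1<p<\infty$ with $p\notin\{4,6,8,\dots\}$, and let $\nu_n\in[0,1)$ and $\psi_n\in[0,1]$. The following are equivalent.
\begin{enumerate}[(a)]
\item $(\nu_n,\psi_n)$ is admissible in every $L^p$ space.
\item $(\nu_n,\psi_n)$ is admissible in the Euclidean plane.
\item $\sum_n\nu_n=\infty$, and $\zeta_n(z)\to0$ for every $z\in\T\setminus\{1\}$, where
\[
\zeta_0=0,\qquad\zeta_{n+1}=\nu_n+(1-\nu_n)\big(\psi_n+(1-\psi_n)z\big)\zeta_n.
\]
\end{enumerate}
In this case the inertial algorithm \eqref{TZL} also converges strongly to $Qu$ in every $L^p$ space.
\end{theorem}

\begin{proof}
The span of $\sin$ and $\cos$ in $L^p[0,2\pi]$ is Euclidean, so (a) implies (b). To get (c) from (b), take $C=\mathbb C$, $u=1$, $x_0=0$ and $Tx=zx$ with $z\in\T$. The case $z=1$ gives $\sum_n\nu_n=\infty$.

Assume (c). Then $\nu_n\le|\zeta_{n+1}(-1)|+|\zeta_n(-1)|\to0$. So \eqref{nec} holds, and by fact (1) only (a) remains to be proved. Hilbert spaces embed isometrically in $L^3$ spaces by means of Gaussian variables, so we may assume $p\ne2$. Translate so that $Qu=0$, intersect $C$ with a ball about $0$ containing $u$ and $x_0$, and rescale. Then $C\subset B_X$, and still $u_t\to0$. Put $g(x)=\langle u,Jx\rangle$, so that $|g|\le1$ on $C$.

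\emph{Step 1: an inequality from \cite{st}.} We have $(1-t)(Tx-Tu_t)=(Tx-u_t)+t(u-Tx)$. Convexity of $\|\cdot\|^p$ gives
\[
pt\,\langle u-u_t,J(Tx-u_t)\rangle\le(1-t)^p\|x-u_t\|^p-(1-pt)\|Tx-u_t\|^p.
\]
Given $\eps>0$, take $t$ small and put $V=g+(1-pt)\|\cdot-u_t\|^p/(pt)$. Since $u_t\to0$ and $(1-t)^p=1-pt+O(t^2)$, this bounded uniformly continuous function satisfies
\begin{equation}\label{cob}
g(x)\le\eps+V(x)-V(Tx),\qquad x\in C.
\end{equation}

\emph{Step 2: intervals on which $g$ is positive on average.} Let $\{x_n\}$ be given by \eqref{KX} and put $r_n=\|Tx_n-x_n\|$. We have $\|Ty_n-y_n\|\le\|y_n-x_n\|+\|Tx_n-y_n\|=r_n$ and $\|x_{n+1}-y_n\|\le2\nu_n$. Together with convexity of $\|\cdot\|^p$, this yields
\begin{equation}\label{basic}
r_{n+1}\le r_n+4\nu_n,\qquad\|x_{n+1}\|^p\le(1-\nu_n)\|x_n\|^p+p\nu_ng(x_{n+1}).
\end{equation}
Suppose that $\limsup\|x_n\|^p>3pc$ for some $c\in(0,1)$. By \eqref{cob} there is $\gamma\in(0,c)$ such that $g(x)\le c$ whenever $\|Tx-x\|\le2\gamma$. Write $\nu(I)=\sum_{k\in I}\nu_k$. Split a tail of $\N$ into consecutive blocks $[a,b)$ with $s=\nu([a,b))\in[\gamma/8,\gamma/4]$. In each block let $I$ be the initial part ending at the last $k$ with $r_{k+1}>2\gamma$, and let $I=\emptyset$ if there is no such $k$. By \eqref{basic}, $r_k\ge\gamma$ on $I$, and $\|x_b\|^p-ps\le\|x_k\|^p\le\|x_a\|^p+ps$ on the block. Summing \eqref{basic} over the block, we get
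\[
(1+s)\|x_b\|^p\le\|x_a\|^p+2pcs+p\sum_{k\in I}\nu_kg(x_{k+1}).
\]
If the last sums had nonpositive upper limit, we would obtain $\limsup\|x_n\|^p\le3pc$. So there are $c'>0$ and such intervals $I_1,I_2,\dots$, moving to infinity, with
\begin{equation}\label{bad}
c'\le\sum_{k\in I_n}\nu_kg(x_{k+1})\le\nu(I_n)\le1.
\end{equation}
On $I_n$ we have $\|Tx_k\|\le\|x_k\|\le1$ and $r_k\ge\gamma$. Uniform convexity gives $c''>0$ with $\|x_{k+1}\|\le\|x_k\|+\nu_k-c''\min(\psi_k,1-\psi_k)$ there. Thus the numbers $d_k=\nu_k+\min(\psi_k,1-\psi_k)$ satisfy $\sup_nd(I_n)<\infty$, where $d(I)=\sum_{k\in I}d_k$.

\emph{Step 3: construction of a mean.} Fix $M$. For large $n$, split $I_n$ into $M$ consecutive intervals $W$ with $\nu(W)=\nu(I_n)/M+o(1)$ as $n\to\infty$. For $W=[a,b)$ let $\tau(k)$ count the indices $i\in[a,k)$ with $\psi_i\le1/2$. Attach to $W$ the segment $(x_a,N,\mu)$, where $N=\tau(b)$ and $\mu$ is the image of the probability $(\nu_k/\nu(W))_{k\in W}$ under $k\mapsto\tau(k+1)$. Step $k$ of \eqref{KX} is within $2d_k$ of $T$ if $\psi_k\le1/2$, and within $2d_k$ of the identity otherwise. Therefore
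\begin{equation}\label{shadow}
\|x_k-T^{\tau(k)}x_a\|\le2d(W),\qquad a\le k\le b.
\end{equation}
In the same way, $\Pi_k=\prod_{k\le i<b}(1-\nu_i)(\psi_i+(1-\psi_i)z)$ is within $2d(W)$ of $z^{N-\tau(k)}$. Since $\zeta_b=\Pi_a\zeta_a+\sum_{k\in W}\nu_k\Pi_{k+1}$, we get
\begin{equation}\label{fourier}
|\hat\mu(z)|\le2d(W)+\big(|\zeta_a(z)|+|\zeta_b(z)|\big)/\nu(W).
\end{equation}

Define $\E$ by averaging over the $M$ intervals and then taking ultrafilter limits, first in $n$ and then in $M$. The average of $d(W)$ is $O(1/M)$, uniformly in $n$. As $|\zeta_n|\le1$ and $|\hat\mu|^2\le|\hat\mu|$, condition (M2) follows from \eqref{fourier}, (c) and dominated convergence. By \eqref{shadow} we may replace $V(T^Nx_a)$ by $V(x_b)$ in (M1). The sum over the $M$ intervals then telescopes, so (M1) holds. Finally, \eqref{bad} and \eqref{shadow} give $\E\sum_k\mu(k)g(T^kx)\ge c'$.

By Lemma \ref{ergodic}, $\E\sum_k\mu(k)g(T^{k+j}x)\ge c'$ for every $j\in\N$. Averaging over $0\le j<R$ and letting $R\to\infty$ contradicts \eqref{cob} with $\eps=c'/2$. Hence $x_n\to0$.
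\end{proof}

\begin{remark}
The viscosity version follows by Suzuki's comparison argument \cite{suzukiv}. Let $f:C\to C$ be a $\rho$-contraction and let $x^*=Qf(x^*)$. Let $\{x_n\}$ be given by \eqref{TZL} with $f(x_n)$ in place of $u$, and let $\{x_n'\}$ be given by \eqref{KX} with $u=f(x^*)$. Then
\[
\|x_{n+1}-x_{n+1}'\|\le(1-(1-\rho)\nu_n)\|x_n-x_n'\|+\nu_n\|x_n'-x^*\|+o(\nu_n).
\]
For an admissible pair $x_n'\to x^*$, and fact (1) gives $x_n\to x^*$.
\end{remark}

\begin{theorem}\label{main}
Let $0<\alpha<1$. There are $\{\nu_n\}\subset(0,1)$ with $1/(3n)\le\nu_n\le n^{\alpha-1}$ for $n\ge1$, a separable, uniformly convex and uniformly smooth Banach space $X$, a surjective linear isometry $U$ of $X$, and $u\in X$, with the following properties for every $\{\psi_n\}\subset[0,1]$ such that $\psi_n=o(1/n)$.
\begin{enumerate}[(i)]
\item $(\nu_n,\psi_n)$ is admissible in every Hilbert space and in every $L^p$ space with $1<p<\infty$, $p\ne4,6,\dots$.
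\item For $C=X$ and $T=U$, every sequence generated by \eqref{H}, \eqref{KX} or \eqref{TZL} with anchor $u$ diverges in norm. Moreover, $\Fix(U)=\{0\}$ and $\liminf\|x_n\|\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use random sets of the kind studied by Bourgain \cite{bourgain}. Let $\chi_1,\chi_2,\dots$ be independent $\{0,1\}$-valued variables, where $\chi_k$ has mean $k^{-\alpha}$, and let $K=\{k:\chi_k=1\}$. Almost surely $\sum_k\chi_k/k<\infty$ and
\begin{equation}\label{exp}
\sup_{z\in\T}\Big|\sum_{k=1}^N(\chi_k-k^{-\alpha})z^k\Big|=O\big(N^{(1-\alpha)/2}\sqrt{\log N}\big).
\end{equation}
Indeed, the first series has finite expectation. At the $N^2$-th roots of unity, \eqref{exp} follows from Bernstein's inequality and the Borel--Cantelli lemma. It extends to $\T$ because the polynomial is $N^2$-Lipschitz. Taking $z=1$ shows that $K$ is infinite.

We next show that $K$ is almost surely $m$-thin for some $m$. Fix an integer $s>2/\alpha$. Consider the pairs of $s$-element sets $A',B'\subset\N$ with $|A'+B'|=s^2$ and $A'+B'\subset K$. If $a,b\in\N$ and $a+b\ge1$, then $a+b\ge\sqrt{\max(a,1)\max(b,1)}$. So the expected number of such pairs is at most
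\[
\Big(\sum_{a\ge0}\max(a,1)^{-\alpha s/2}\Big)^{2s}<\infty.
\]
Almost surely, then, all of them lie in $[0,R]$ for some integer $R$. Let $m>R+s^3$, and suppose that $A+B\subset K$ with $|A|=|B|=m$. Translating $A$ and $B$ in opposite directions, we may assume $\min A=0$, so that $A,B\subset\N$. Choose $A'\subset A$ with $s$ elements, one of them larger than $R$. Choose $B'\subset B$ with $s$ elements greedily, so that no two of them differ by an element of $A'-A'$. This is possible because each choice excludes at most $s^2$ points. Then $|A'+B'|=s^2$, contrary to the choice of $R$.

Fix a realization with all these properties. Take $X=X_K$, $U$ and $u$ from Theorem \ref{space}. Put $\chi_0=0$, $\nu_0=1/2$ and
\[
\nu_n=\frac{1+\chi_nn^\alpha}{3n}=\frac2{3n}+\eta_n,\qquad\eta_n=\frac{(\chi_n-n^{-\alpha})\,n^{\alpha-1}}3,\qquad n\ge1.
\]
These numbers obey the stated bounds and \eqref{nec}. As $\psi_n=o(\nu_n)$, fact (1) reduces both assertions to the iteration \eqref{H}. By \eqref{exp} and partial summation, $\sum_n\eta_nz^n$ converges for every $z\in\T$.

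(i) For $z\in\T\setminus\{1\}$ the series $\sum_k\nu_kz^{-k}$ converges. By facts (2) and (3), $\zeta_n(z)=z^{n-1}\sum_{k<n}\omega_{n,k}z^{-k}\to0$. So Theorem \ref{Lp} applies.

(ii) For $k\ge1$ we have $\nu_k(\chi_k-\frac12)=\chi_k/(3k)+\eta_k/2$, and the series of these terms converges. Fact (3) gives $\sum_{k\in K,\,k<n}\omega_{n,k}\to1/2$. We may take $x_0=0$. Then fact (2) and \eqref{lower} with $j=n-1$ yield
\[
\|x_n\|\ge\sum_{k\in K,\ k<n}\omega_{n,k}-(m-1)\max_{k<n}\omega_{n,k}\longrightarrow\frac12.
\]
Since $x_{n+1}-Ux_n\to0$, the only possible limit is the fixed point $0$. Hence $\{x_n\}$ diverges.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item The hypothesis $\psi_n=o(1/n)$ covers the choice $\psi_n=1/(100(n+1)^2)$ of \cite{tzl}. It also covers $\psi_n=1/((n+3)\log(n+3))$, which meets the requirements of Kim and Xu on $\psi_n$.
\item The last display gives a necessary condition of a combinatorial kind. If $\psi_n=o(\nu_n)$ and the pair is admissible in all uniformly smooth spaces, then $\sum_{k\in K,\,k<n}\omega_{n,k}\to0$ for every $m$ and every $m$-thin set $K$. By Theorem \ref{main}, this does not follow from condition (c).
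\end{enumerate}
\end{remark}

\section{Examples and applications}
In this section we test condition (c) on concrete parameters and give two further uses of the space in Theorem \ref{main}. The symbols $K,m,X,U,u$ refer to its proof.

\medskip\noindent\textbf{Example 3.1.}
Let $\psi_n=1/(100(n+1)^2)$. For $\nu_n=1/(n+2)$, facts (1)--(3) give (c). For $\nu_n=(2+(-1)^n)/(n+4)$, we have $\nu_k((-1)^k-\frac12)=3(-1)^k/(2k+8)$, and the same facts give $|\zeta_n(-1)|\to1/2$. Thus \eqref{nec} alone does not make \eqref{TZL} converge, even for $Tx=-x$ on $\R$ and $\delta_n=0$.

\medskip\noindent\textbf{Example 3.2.}
Write $K=\{k_1<k_2<\cdots\}$. By \eqref{exp}, $N^{-1}\sum_{i\le N}z^{k_i}\to0$ for $z\in\T\setminus\{1\}$. By the spectral theorem, the mean ergodic theorem holds along $K$ for every unitary operator. It fails along $K$ for the isometry $U^{-1}$ of the uniformly convex space $X$. Indeed, $\Fix(U)=\{0\}$, while \eqref{lower} gives $\|N^{-1}\sum_{i\le N}U^{-k_i}u\|\ge1-(m-1)/N$.

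\medskip\noindent\textbf{Example 3.3.}
For a Banach space $Y$, let $\Delta_Y(\eps)$ be the supremum of the norms of $R\otimes\mathrm{id}_Y$ on $L^2(Y)$. Here $R$ ranges over the operators that are contractions on $L^1$ and $L^\infty$ and have norm at most $\eps$ on $L^2$. Pisier \cite{pisier10} calls $Y$ \emph{uniformly curved} if $\Delta_Y(\eps)\to0$ as $\eps\to0$. He proved that such spaces are superreflexive, and that the $\theta$-Hilbertian spaces with $\theta>0$, which are obtained by complex interpolation with a Hilbert space, are uniformly curved. The property passes to subspaces, quotients and isomorphic spaces. He asked whether every uniformly convex space is isomorphic to a subspace of a quotient of a $\theta$-Hilbertian space, and he proved this for Banach lattices \cite{pisier79}. The next theorem answers this question, and also the weaker question whether superreflexivity implies uniform curvedness.

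\begin{theorem}\label{curved}
The uniformly convex space $X$ is not uniformly curved. Consequently, neither $X$ nor its complexification is isomorphic to a subspace of a quotient of a $\theta$-Hilbertian space for any $\theta>0$.
\end{theorem}

\begin{proof}
Define $\lambda_N\in c_{00}$ by $\lambda_N(-k)=(\chi_k-k^{-\alpha})/L_N$ for $1\le k\le N$, and by zero elsewhere, with $L_N>0$ chosen so that $\|\lambda_N\|_1=1$. Let $\Sigma_N=\sum_{k=1}^Nk^{-\alpha}$. By \eqref{exp}, $\sum_{k\le N}\chi_k\sim\Sigma_N$, and hence $\sum_{k=1}^N\chi_kk^{-\alpha}=o(\Sigma_N)$. It follows that
\[
L_N\sim2\Sigma_N,\qquad\sum_{k\in K}\lambda_N(-k)\to\tfrac12,\qquad\|\lambda_N\|_\infty\to0.
\]
Convolution $R_N$ with $\lambda_N$ is a contraction on $\ell_1(\Z)$ and $\ell_\infty(\Z)$. By \eqref{exp}, its norm on $\ell_2(\Z)$ tends to $0$.

Put $v_N=\sum_i\lambda_N(i)U^iu$. By \eqref{lower}, $\liminf\|v_N\|\ge1/2$. We use the usual transference argument. Apply $R_N\otimes\mathrm{id}_X$ to the sequence that equals $U^{-l}u$ for $|l|\le L$ and vanishes elsewhere. The image equals $U^{-l}v_N$ for $|l|\le L-N$. Letting $L\to\infty$, we see that the norm of $R_N\otimes\mathrm{id}_X$ on $\ell_2(\Z;X)$ is at least $\|v_N\|/\|u\|$. Therefore $\Delta_X(\eps)\ge1/(2\|u\|)$ for every $\eps>0$. The kernels $\lambda_N$ are real, so the same argument applies to the complexification.
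\end{proof}

\section{Conclusions}
In $L^p$ with $p\ne4,6,\dots$, plane rotations decide which control sequences make the modified inertial Mann Halpern algorithm converge for all nonexpansive mappings. In the uniformly smooth setting of Kim and Xu they do not, even for linear isometries, because the additive structure of the steps at which the anchor is strong also matters. The space that detects this structure is uniformly convex but not uniformly curved. We have not decided whether Theorem \ref{Lp} holds for $p=4,6,\dots$, and we do not have a full description of the pairs that are admissible in all uniformly smooth spaces.

\end{document}
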